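# A short convergence proof for Network-GIANT: Consensus as a descent step

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence of Network-GIANT, a Newton-type method by which a network of agents minimizes an average of smooth and strongly convex costs. Its semi-global exponential convergence was originally derived from a theorem on the separation of time-scales. We give a direct proof based on two scalar inequalities. The main observation is that, by strong convexity, a consensus step lowers the total cost by at least a fixed multiple of the squared disagreement among the agents. Consequently, neither the network average nor the consensus error needs a recursion of its own. The resulting theorem is global, has an explicit step size and rate, and does not require differentiable Hessians.

## I. Introduction

When training data are spread over many devices and no server is available, the devices must agree on a model while they optimize it. Network-GIANT, introduced by Maritan, Sharma, Schenato and Dey [1] as a peer-to-peer counterpart of GIANT [2], does so by combining local Newton steps, gradient tracking and consensus. Theorem 2 of [1] states that, for all sufficiently small step sizes, the method reaches the exact minimizer semi-globally and at an exponential rate. Our aim is to simplify the proof of this result.

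**Related Work:** The proof in [1] splits the state into a slow average and three fast variables. It then invokes the time-scale separation theorem of [3], which extends [4, Proposition 8.1]. Das, Schenato and Dey [5] obtain a global linear rate for the variant in which mixing precedes the local updates. Following Qu and Li [6], they derive coupled recursions for the consensus, tracking and optimality errors, and bound the spectral radius of a $3\times3$ matrix. The same three errors underlie the analysis of stochastic quasi-Newton methods in [7].

The argument closest to ours is the analysis of SONATA by Sun, Daneshmand and Scutari [8]. With second-order Taylor surrogates, SONATA coincides with Network-GIANT up to initialization. We borrow from [8] the idea of evaluating the global cost and its gradient at each local iterate. There, convexity shows that mixing does not increase the cost, and separate recursions for the disagreements are closed by a small-gain argument. We also use a preconditioned form of the inexact descent inequality of PAGE [9], and a Lyapunov function of the form "cost plus squared gradient error", as in EF21 [10]. None of these results is assumed below.

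**Main Contributions:** Global linear rates for methods of this type are known [5], [7], [8], so our contribution is the proof. We keep the strong convexity term in Jensen's inequality for the consensus step, and show that it absorbs the effect of disagreement on gradient tracking. This leaves one inequality for the cost and one for the tracking error, and their weighted sum is the theorem. No time-scale separation, spectral radius estimate or small-gain argument is needed.

**Organization:** Sections II and III recall the problem and the algorithm. Section IV contains the theorem and its proof. Section V gives two examples on the limits of the result, and Section VI concludes.

## II. Problem Formulation

Each of $n$ agents holds a strongly convex cost $f_i:\mathbb R^d\to\mathbb R$. Together they seek

$$
x^\star=\operatorname*{argmin}_{z\in\mathbb R^d} f(z),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}
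$$

*Notation:* Local vectors $x_1,\dots,x_n\in\mathbb R^d$ are stacked into $x\in\mathbb R^{nd}$, and $\mathbf x^\star$ stacks $n$ copies of $x^\star$. An $n\times n$ matrix $A$ acts on stacks as $A\otimes I_d$. In particular, $J=\frac1n\mathbf 1\mathbf 1^T$ is the orthogonal projection that replaces every block by the average of the blocks. We write $G(x)$ for the stack of the gradients $\nabla f_i(x_i)$. Norms are Euclidean for vectors and spectral for matrices.

## III. Network-GIANT

The agents communicate through a doubly stochastic matrix $P=(p_{ij})$. Thus $p_{ij}\ge0$, $PJ=JP=J$ and $\|P\|=1$. We require

$$
\sigma:=\|P-J\|<1, \tag{2}
$$

and set $\delta=1-\sigma$. For the symmetric matrices of [1], condition (2) says exactly that repeated consensus steps converge to the average, as [1] presupposes. Section V shows that it cannot be dropped.

> **Algorithm** Network-GIANT [1]
>
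> **Initialize:** any $x^0\in\mathbb R^{nd}$ and $\epsilon>0$, with the convention $w^0=G(x^{-1})=0$.
>
> **For** $k=0,1,2,\dots$, with $H^k=\operatorname{blkdiag}_i\big(\nabla^2f_i(x_i^k)\big)$:
>
> $$w^{k+1}=P\big(w^k+G(x^k)-G(x^{k-1})\big), \tag{3}$$
>
> $$u^{k+1}=x^k-\epsilon\,(H^k)^{-1}w^{k+1}, \tag{4}$$
>
> $$x^{k+1}=Pu^{k+1}. \tag{5}$$

Multiplying (3) by $J$ and telescoping gives the usual tracking identity

$$
Jw^{k+1}=JG(x^k),\qquad k\ge0. \tag{6}
$$

## IV. Convergence Analysis

We use the hypothesis of [1], without its additional requirement that the inverse Hessians be continuously differentiable.

**Assumption 1** (Strong Convexity and Smoothness). *Each $f_i$ is of class $C^2$, and there are constants $0<\mu\le L$ such that $\mu I\preceq\nabla^2f_i(z)\preceq LI$ for all $i$ and $z$. We set $\kappa=L/\mu$.*

Define the total cost and the tracking error by

$$
F(x)=\sum_{i=1}^n\big(f(x_i)-f(x^\star)\big),\qquad e^k=w^{k+1}-\nabla F(x^k).
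$$

Every summand of $F$ involves the *global* cost $f$, so $e_i^k=w_i^{k+1}-\nabla f(x_i^k)$ is the error in agent $i$'s estimate of the global gradient. Both $G$ and $\nabla F$ are $L$-Lipschitz, and Taylor's formula gives

$$
\frac\mu2\|b-a\|^2\le F(b)-F(a)-\nabla F(a)^T(b-a)\le\frac L2\|b-a\|^2. \tag{7}
$$

Apply the lower bound with $(a,b)=(\mathbf x^\star,x)$, and then with $(a,b)=(x,\mathbf x^\star)$, completing the square in the second case. This yields

$$
\frac\mu2\|x-\mathbf x^\star\|^2\le F(x)\le\frac1{2\mu}\|\nabla F(x)\|^2. \tag{8}
$$

Semi-global convergence allows the admissible step size and the rate to depend on a ball containing the initial condition. In the following theorem they do not, so it implies [1, Theorem 2].

**Theorem 1** (Global Convergence of Network-GIANT). *Let Assumption 1 and (2) hold, and let $0<\epsilon\le\bar\epsilon:=\delta^3/(64\kappa^2)$. For every $x^0$, the sequence*

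$$
V^k=F(x^k)+\frac{\epsilon}{\mu\delta}\|e^k\|^2
$$

*satisfies $V^{k+1}\le(1-\epsilon/\kappa)V^k$ for all $k\ge0$. Consequently,*

$$
\sum_{i=1}^n\|x_i^k-x^\star\|^2\le\frac{2V^0}{\mu}\Big(1-\frac\epsilon\kappa\Big)^k. \tag{9}
$$

*Proof.* Fix $k$. Write $x,e,H,w,u$ for $x^k,e^k,H^k,w^{k+1},u^{k+1}$, and mark the values at the next iteration by a superscript $+$. Set

$$
s=x-u=\epsilon H^{-1}w,\qquad c=Ju,\qquad m=\|s\|+\|u-c\|.
$$

Since $x^+-c=(P-J)(u-c)$, both iterates lie within distance $m$ of $c$:

$$
\|x-c\|\le m,\qquad \|x^+-c\|\le\sigma\|u-c\|\le m. \tag{10}
$$

*Newton step.* Let $g=\nabla F(x)$. Expanding $e^TH^{-1}e$ with $e=w-g$ gives

$$
\begin{aligned}
2g^Ts&=\epsilon\,g^TH^{-1}g+\frac1\epsilon\,s^THs-\epsilon\,e^TH^{-1}e\\
&\ge\frac\epsilon L\|g\|^2+\frac\mu\epsilon\|s\|^2-\frac\epsilon\mu\|e\|^2.
\end{aligned}
$$

By (7), $F(u)\le F(x)-g^Ts+\frac L2\|s\|^2$. Using $\|g\|^2\ge2\mu F(x)$ and $\mu/\epsilon\ge2L$, we obtain

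$$
F(u)\le\Big(1-\frac\epsilon\kappa\Big)F(x)+\frac\epsilon{2\mu}\|e\|^2-\frac L2\|s\|^2. \tag{11}
$$

*Consensus step.* The function $h=f-\frac\mu2\|\cdot\|^2$ is convex and $P$ is doubly stochastic, so Jensen's inequality gives

$$
\sum_ih(x_i^+)\le\sum_{i,j}p_{ij}h(u_j)=\sum_jh(u_j).
$$

Equivalently, $F(u)-F(x^+)\ge\frac\mu2(\|u\|^2-\|x^+\|^2)$. Both $u-c$ and $x^+-c$ are orthogonal to $c$. Hence, by (10) and $1-\sigma^2\ge\delta$,

$$
F(u)-F(x^+)\ge\frac\mu2\big(\|u-c\|^2-\|x^+-c\|^2\big)\ge\frac{\mu\delta}2\|u-c\|^2. \tag{12}
$$

Since $L\ge\mu\delta$ and $m^2\le2\|s\|^2+2\|u-c\|^2$, (11) and (12) combine into our first inequality:

$$
F(x^+)\le\Big(1-\frac\epsilon\kappa\Big)F(x)+\frac\epsilon{2\mu}\|e\|^2-\frac{\mu\delta}4m^2. \tag{13}
$$

*Tracking step.* By (3) and (6), $w^+=(P-J)(w-G(x))+PG(x^+)$. Therefore $e^+=(P-J)e+R(x,x^+)$, where

$$
R(a,b)=(P-J)\big(\nabla F(a)-G(a)\big)+PG(b)-\nabla F(b).
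$$

All blocks of $c$ are equal, so $\nabla F(c)=JG(c)$ and $R(c,c)=(P-J)JG(c)=0$. As $R$ is $2L$-Lipschitz in each argument, (10) gives $\|e^+\|\le\sigma\|e\|+4Lm$. Convexity of the square, with weights $\sigma$ and $\delta$, yields our second inequality:

$$
\|e^+\|^2\le\sigma\|e\|^2+\frac{16L^2}{\delta}m^2. \tag{14}
$$

*Summation.* Add $\epsilon/(\mu\delta)$ times (14) to (13). The coefficient of $m^2$ is $\frac{16L^2\epsilon}{\mu\delta^2}-\frac{\mu\delta}4$, which is nonpositive because $\epsilon\le\bar\epsilon$. Since also $\epsilon/\kappa\le\delta/2$,

$$
V^{k+1}\le\Big(1-\frac\epsilon\kappa\Big)F(x)+\Big(1-\frac\delta2\Big)\frac{\epsilon}{\mu\delta}\|e\|^2\le\Big(1-\frac\epsilon\kappa\Big)V^k.
$$

Iterating and using (8) proves (9). ∎

**Remark 1.** The proof also gives exponential stability in the Lyapunov sense. By (7) and $\|\nabla F(x)\|\le L\|x-\mathbf x^\star\|$, the quantity $V^k$ lies between two fixed positive multiples of $\|x^k-\mathbf x^\star\|^2+\|w^{k+1}\|^2$. The initialization was used only through (6). Hence the equilibrium $(\mathbf x^\star,0)$ of the recursion for $(x^k,w^{k+1})$ is globally exponentially stable on the invariant set defined by (6).

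**Remark 2.** The matrices in (3) and (5) enter the proof separately. Each only needs to be doubly stochastic and within distance $\sigma$ of $J$. Since $\|P^K-J\|\le\sigma^K\le\sigma$, Theorem 1 holds unchanged when either block performs $K\ge1$ consensus rounds, as allowed in [1, Remark 1].

**Remark 3.** The same argument gives the rate $1-\epsilon/\kappa$ on the larger range $0<\epsilon\le\delta^3/(64\kappa)$. Replace $F$, also in $e^k$ and $V^k$, by

$$
\hat F(x)=F(Jx)+\frac L2\|x-Jx\|^2.
$$

This function has minimum $0$ at $\mathbf x^\star$ and Hessian between $\mu I$ and $LI$, and it satisfies $\nabla\hat F(c)=JG(c)$ whenever $c=Jc$. By its definition, (12) holds with $L$ in place of $\mu$. The last term of (13) becomes $-\frac{L\delta}4m^2$, which gives the larger threshold in the summation. The other steps are unchanged.

For comparison, the threshold obtained in [5] for the variant studied there is of order $\delta^2/\kappa^{7/2}$. Ours is better in $\kappa$ and worse in $\delta$.

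## V. Analytical Examples

The following two examples, both with $d=1$, are not needed for the proof.

*Necessity of (2).* A symmetric doubly stochastic $P$ with $\ker(I-P)=\operatorname{span}(\mathbf 1)$ violates (2) only if $Pv=-v$ for some $v\ne0$. By Gershgorin's theorem, this cannot happen when all $p_{ii}>0$. If it does happen, take $f_i(z)=z^2/2$ and $x^0=a_0v$ with $a_0\ne0$. Then $x^k=a_kv$ and $w^{k+1}=b_kv$, where $b_0=-a_0$ and

$$
a_{k+1}=-a_k+\epsilon b_k,\qquad b_{k+1}=2a_k-(1+\epsilon)b_k.
$$

By induction $a_k$ and $b_k$ have opposite signs, so $|a_{k+1}|>|a_k|$. Convergence therefore fails for every $\epsilon>0$, however small $a_0$ is.

*Dependence on $\kappa$.* Let $n=2$, $P=J$, $f_1(z)=\mu z^2/2$ and $f_2(z)=Lz^2/2$. If the agents start at the same nonzero point, then

$$
x^{k+1}=\Big(1-\epsilon\frac{(1+\kappa)^2}{4\kappa}\Big)x^k,
$$

which diverges for $\epsilon\ge8/\kappa$. Thus the order $1/\kappa$ of the threshold in Remark 3 cannot be improved under Assumption 1 alone.

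## VI. Conclusions

We have derived the global exponential convergence of Network-GIANT from one descent inequality and one tracking inequality. The simplification comes from counting the consensus step as descent, so that disagreement is paid for in the iteration in which it appears. It would be interesting to know whether an equally short argument can improve the cubic dependence of the step size on the spectral gap.
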